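# Exact Clone MCMC: Unbiased Parallel Gibbs Sampling for Pairwise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a Gibbs sampler that updates all sites simultaneously and has no bias, for any distribution built from a quadratic interaction $J$ and arbitrary single-site measures. An iteration costs three matrix-vector products and needs no factorization or rejection step. When the spins and $\|J\|$ are bounded, one iteration achieves, up to a constant, the modified log-Sobolev rate of a whole sweep of the single-site Gibbs sampler. In particular, Ising models on $n$ sites with $\|J\|\le1/3$ are sampled to fixed accuracy with $O(\log n)$ products, which we prove optimal.

The sampler stores two Gaussian clones, and some such memory is necessary. On worst-case $d$-dimensional Gaussians, a nearly unbiased update with $k$ products and no target-dependent memory has a squared step of at most about $k^2d^{-1/(4k+2)}$ per coordinate. This bound is sharp up to a logarithmic factor.

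Finally, repeated cloning handles polynomial energies of any fixed degree. With bounded spins, bounded normalized tensor norms and a dimension-free modified log-Sobolev inequality, polylogarithmically many gradient evaluations give a sample to inverse-polynomial accuracy.

## 1 Introduction

The single-site Gibbs sampler visits the sites of a Markov random field one at a time. Updating them all at once reduces a sweep to a matrix-vector product, but it changes the stationary distribution. Hogwild samplers [2] accept this error. Clone MCMC, introduced by Bărbos, Caron, Giovannelli and Doucet [1], controls it with a parameter $\eta$: the bias vanishes as $\eta\to\infty$, and so does the step size. The same compromise appears for Ising models in [3]. Fox and Parker [4] observed a related obstruction for matrix splitting, where a trivial linear solve makes the noise as hard to draw as the target. A Metropolis correction removes the bias, but its step size shrinks with the dimension [5].

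Exact parallel updates are known once the interaction matrix has been factorized. They use a Gaussian auxiliary field of Hubbard-Stratonovich type [6, 7, 8]. This field is either drawn through a matrix square root, or updated using a given factorization $G^{\mathsf T}\Lambda G$, as in the generalized data augmentation reviewed in [9]. For a dense matrix, a Cholesky factorization costs more than the entire run of a rapidly mixing Gibbs sampler.

Another line of work seeks approximate samplers of small parallel depth. These exist under Dobrushin-type conditions [10]. For Ising models under a spectral condition, [11] obtains time $O(\log^4(n/\varepsilon))$ on $\widetilde O(n^3/\varepsilon^2)$ processors. For interactions of higher order, the Gaussian field no longer decouples the sites. Lee [12] obtains parallel time $\widetilde O(\sqrt n)$ for the high-temperature mixed $p$-spin model; see [13] for recent work on that model.

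We ask whether bias must be traded against speed when the interaction is accessed only through its gradient. The answer depends on what the chain remembers.

- **Two clones remove the trade-off.** For quadratic interactions we construct an exact, fully parallel chain with three products per iteration. Its rate is dimension-free under a log-Sobolev inequality, or under a modified one if the spins are bounded, provided $\|J\|$ is bounded (Theorem 1).
- **Cloning lowers the degree.** For bounded spins and a polynomial energy of fixed degree with bounded normalized tensor norms, polylogarithmically many gradient evaluations replace a Gibbs sweep, as measured by the modified log-Sobolev constant (Theorem 2). This sampler is approximate, with cost polylogarithmic in the inverse error.
- **Without memory the trade-off is unavoidable.** We determine its form on Gaussian targets, over all algorithms based on matrix-vector products (Theorem 3 and Proposition 1). We also show that the total cost of our Ising sampler is optimal (Theorem 4).

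Section 2 fixes the setting and revisits clone MCMC. Section 3 presents the exact sampler, and Section 4 extends the construction to higher degree. Section 5 contains the lower bounds. Section 6 applies the results to spin glasses.

## 2 Background on clone MCMC and single-site Gibbs sampling

There are $n$ sites with values $x_i\in\mathbb R^q$, and $d=nq$. The target is a probability measure

$$\pi(dx)\propto e^{-f(x)}\,\nu(dx),\qquad \nu=\nu_1\otimes\dots\otimes\nu_n. \tag{1}$$

Linear terms are absorbed in the $\nu_i$. Except in Section 4, $f(x)=\frac12x^{\mathsf T}Jx$ with $J$ symmetric. This covers Gaussian, truncated Gaussian and Bayesian lasso distributions. Through one-hot encoding, it also covers every pairwise model with a finite alphabet and finite potentials.

We say the spins are *bounded* if each $\nu_i$ is a probability measure on the unit ball. We work in exact real arithmetic and assume that one can draw from the single-site laws

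$$\nu_i^{a,b}(dz)\propto e^{\langle a,z\rangle-b|z|^2/2}\,\nu_i(dz).$$

For a centred Gaussian target with precision $M-N$, where $M$ is diagonal, the algorithm of [1] is the two-block Gibbs sampler for the density proportional to

$$\exp\Big\{-\tfrac14u_1^{\mathsf T}Mu_1-\tfrac14u_2^{\mathsf T}Mu_2+\tfrac12u_1^{\mathsf T}Nu_2\Big\}. \tag{2}$$

Each clone has the wrong covariance. However, substituting $u_1=w-v$ and $u_2=w+v$ turns the exponent into

$$-\tfrac12w^{\mathsf T}(M-N)w-\tfrac12v^{\mathsf T}(M+N)v.$$

The midpoint $w$ has exactly the target law. This is the known exactness of the Leimkuhler-Matthews scheme on Gaussians [14]. The half-difference $v$ is an independent field with the couplings reversed, and our construction rests on this second field.

Write $\mathrm{Ent}(G)=\mathbb E[G\log G]-\mathbb E[G]\log\mathbb E[G]$. Let $X\sim\pi$, and let $X^{[i]}$ be obtained by redrawing site $i$ from its conditional law. The target satisfies the *modified log-Sobolev inequality* with constant $\alpha$ if, for all positive $G$,

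$$\alpha\,\mathrm{Ent}_\pi(G)\le\frac12\sum_{i=1}^n\mathbb E\Big[\big(G(X)-G(X^{[i]})\big)\log\frac{G(X)}{G(X^{[i]})}\Big]. \tag{3}$$

Thus $\alpha$ is the rate of entropy decay *per sweep* of the continuous-time single-site Gibbs sampler. For continuous targets we also use the *log-Sobolev inequality*

$$2\alpha\,\mathrm{Ent}_\pi(G)\le\mathbb E_\pi\big[G\,|\nabla\log G|^2\big]. \tag{4}$$

It holds whenever $\pi$ is $\alpha$-strongly log-concave, even with hard constraints.

We repeatedly use Talagrand's inequality [15]. If $P$ is $\kappa$-strongly log-concave on a convex set, then $W_2^2(Q,P)\le\frac2\kappa\mathrm{KL}(Q\|P)$ for all $Q$. Unless a dependence is indicated, $C$ and $c_0$ denote positive numerical constants, which may change from line to line.

## 3 Exact parallel sampling

Let $\|J\|\le L$ with $L>0$, and put $c=2L$. We attach to $X\sim\pi$ two independent clones

$$V\sim\mathcal N\big(0,(cI-J)^{-1}\big),\qquad W\sim\mathcal N\big(0,(cI+J)^{-1}\big),$$

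and write $\Pi$ for the joint law. The couplings of $X$ and $V$ cancel when both are shifted by the same vector. Indeed, with $y=x-v$,

$$\tfrac12x^{\mathsf T}Jx+\tfrac12v^{\mathsf T}(cI-J)v=\tfrac c2|x|^2-\langle(cI-J)y,x\rangle+\tfrac12y^{\mathsf T}(cI-J)y. \tag{5}$$

Given $Y=X-V$, the sites are therefore independent. This is the auxiliary field of [6, 7].

Drawing $V$ afresh would require a matrix square root, so we keep it in the state. The pair $(W-V,W+V)$ has density (2) with $M=cI$ and $N=-J$. Hence the biased chain of [1] is an exact sampler for our clones. One iteration is as follows.

1. Set $Y=X-V$ and $h=(cI-J)Y$. Draw $X_i\sim\nu_i^{h_i,c}$ for all $i$ in parallel, and set $V=X-Y$.
2. Set $U_1=W-V$. Draw $U_2\sim\mathcal N(-JU_1/c,\frac2cI)$, and then redraw $U_1\sim\mathcal N(-JU_2/c,\frac2cI)$. Set $V=(U_2-U_1)/2$ and $W=(U_2+U_1)/2$.

**Theorem 1.** *The iteration leaves $\Pi$ invariant. Suppose in addition that one of the following holds:*

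*(a) the spins are bounded and (3) holds, in which case put $K=24Le^{24L}/\alpha$;*

*(b) (4) holds, in which case put $K=3L/\alpha$.*

*Then, from any initial law, each iteration multiplies the relative entropy with respect to $\Pi$ by at most*

$$1-\frac{2}{3(1+K)}.$$

The comparison with the single-site sampler comes from the next lemma, which is used again in Section 4.

**Lemma 1.** *Let $\mathcal X$ be a product of subsets of the unit ball of $\mathbb R^q$. For $x\in\mathcal X$, let*

$$P_x(dy)=e^{\langle h(y),x\rangle-\Phi(x)}\,m(dy)$$

*be probability measures. Suppose that for every $x$ and every $Q$ there is a coupling of $Y\sim P_x$ and $Y'\sim Q$ with*

$$\mathbb E|h(Y)-h(Y')|^2\le2\sigma^2\,\mathrm{KL}(Q\|P_x). \tag{6}$$

*Let $g$ be bounded and bounded away from zero. Put $G(x)=\int g\,dP_x$ and $Q_x=gP_x/G(x)$. Then*

$$\Gamma(x):=\sum_i\sup_{x'}\Big(\log\frac{G(x)}{G(x')}\Big)_+^2\le8\sigma^2e^{8\sigma^2}\,\mathrm{KL}(Q_x\|P_x),$$

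*where the $i$th supremum is over $x'\in\mathcal X$ that agree with $x$ outside site $i$.*

*Proof.* Take the coupling (6) for $Q=Q_x$, and write $H=h(Y)$ and $H'=h(Y')$. By (6) and the variational formula for entropy,

$$\mathbb Ee^{\langle\theta,H-\mathbb EH\rangle}\le e^{\sigma^2|\theta|^2/2}\quad\text{for all }\theta.$$

Fix $i$ and $x'$, and put $\tau=x_i'-x_i$, so that $|\tau|\le2$. The variable $R=e^{\langle\tau,H_i\rangle}/\mathbb Ee^{\langle\tau,H_i\rangle}$ has mean one. The preceding bound and Jensen's inequality give $\mathbb ER^2\le e^{8\sigma^2}$.

The measure $P_{x'}$ is the tilt of $P_x$ by $\langle\tau,h_i\rangle$. By Jensen's inequality and Cauchy-Schwarz,

$$\frac{G(x')}{G(x)}=\mathbb E\big[Re^{\langle\tau,H_i'-H_i\rangle}\big]\ge\exp\mathbb E\big[R\langle\tau,H_i'-H_i\rangle\big]\ge\exp\Big\{-2e^{4\sigma^2}\big(\mathbb E|H_i'-H_i|^2\big)^{1/2}\Big\}.$$

Take logarithms, square, sum over $i$ and apply (6). □

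The pair $(X,X^{[i]})$ is exchangeable and $1-e^{-t}\le t$. Hence (3) implies

$$\alpha\,\mathrm{Ent}_\pi(G)\le\mathbb E_\pi[G\,\Gamma]. \tag{7}$$

*Proof of Theorem 1.* By (5) and (2), every draw is from a conditional distribution of $\Pi$. This proves invariance.

*The first step.* Let $P_x$ be the law of $Y=x-V$. It has the exponential form of Lemma 1, and $h(Y)=(cI-J)Y$ is Gaussian with covariance $cI-J\preceq3LI$. So (6) holds with $\sigma^2=3L$. With $g$, $G$ and $Q_x$ as in the lemma, the chain rule gives

$$\mathbb E_\pi\big[G\,\mathrm{KL}(Q_X\|P_X)\big]=\mathrm{Ent}(g)-\mathrm{Ent}_\pi(G),$$

where $\mathrm{Ent}(g)$ refers to the stationary law of $Y$. We claim that

$$\mathrm{Ent}_\pi(G)\le K\big(\mathrm{Ent}(g)-\mathrm{Ent}_\pi(G)\big). \tag{8}$$

In case (a), this follows from (7) and Lemma 1. In case (b), we have $\nabla\log G(x)=\int h\,dQ_x-\int h\,dP_x$. Its squared norm is at most $2\sigma^2\mathrm{KL}(Q_x\|P_x)$ by (6), and (4) gives (8). Case (b) is essentially the estimate for the proximal sampler in [16].

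Inequality (8) extends to all $g\ge0$ of finite entropy. To see this, apply it to $\min(g,j)+1/j$, let $j\to\infty$, and use lower semicontinuity of entropy.

Let $\rho$ be the law after Step 1. Write $\mathrm{KL}(\rho\|\Pi)=A+B$, where $A$ is the relative entropy of $X$ and $B$ is the conditional relative entropy of $(V,W)$ given $X$. Under $\rho$, the conditional law of $X$ given $Y$ is the stationary one. So the density of $(X,Y)$ with respect to its stationary law is a function $g(Y)$. Consequently $A=\mathrm{Ent}_\pi(G)$ and $B\ge\mathrm{Ent}(g)-\mathrm{Ent}_\pi(G)$. By (8),

$$A\le KB.$$

*The second step.* Work conditionally on $X$, which does not move. The stationary marginal of $U_1$ has precision $\frac c2I-\frac1{2c}J^2\succeq\frac{3c}8I$. By Talagrand's inequality, the current $U_1$ can be coupled with a stationary $\widehat U_1$ so that

$$\mathbb E|U_1-\widehat U_1|^2\le\tfrac{16}{3c}\,\mathrm{KL}(U_1).$$

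Here $\mathrm{KL}(\cdot)$ denotes relative entropy with respect to the corresponding stationary law. By convexity and $\|J/c\|\le\frac12$, the new $U_2$ satisfies

$$\mathrm{KL}(U_2)\le\tfrac c4\,\mathbb E|J(U_1-\widehat U_1)/c|^2\le\tfrac13\,\mathrm{KL}(U_1).$$

The new $U_1$ is drawn from its stationary conditional law, so the new pair has relative entropy $\mathrm{KL}(U_2)$. Thus Step 2 replaces $B$ by at most $B/3$.

The iteration ends with relative entropy at most $A+B/3$. Moreover $B\ge(A+B)/(1+K)$, and Step 1 does not increase relative entropy. The result follows. □

For bounded spins, start from independent $X\sim\nu$ and $U_1,U_2\sim\mathcal N(0,\frac2cI)$. The initial relative entropy is at most

$$Ln-\tfrac12\log\det(I-J^2/c^2)\le Ln+d/6.$$

By Pinsker's inequality, total variation error $\varepsilon$ is reached after $O\big((1+K)\log((1+L)d/\varepsilon)\big)$ iterations.

Linearizing Theorem 1 around $\Pi$ gives the same contraction factor for the $\chi^2$ divergence. All stationary autocorrelations therefore decay within $O(1+K)$ iterations.

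## 4 Clones for higher-order interactions

Identity (5) says that $f(x)-f(x-y)$ is affine in $x$ when $f$ is quadratic. For a general polynomial, such a difference lowers the degree by one. We can then clone again, as in Weyl's differencing method. Consider

$$f(x)=\sum_{j=2}^pA_j[x,\dots,x],\qquad\sup_{|w_1|,\dots,|w_j|\le1}\big|A_j[w_1,\dots,w_j]\big|\le L\,d^{1-j/2}, \tag{9}$$

where the $A_j$ are symmetric multilinear forms. For $p=2$ this is a bound on the operator norm. In general it is the scaling of mean-field spin glasses.

**Theorem 2.** *For every $p\ge2$ and $L>0$ there are $C_{p,L}$ and $d_0$ with the following property. Let the spins be bounded, let $f$ satisfy (9), and let $\pi$ satisfy (3) with a known $\alpha\le1$. Suppose that $d\ge d_0$, $\varepsilon\le1/2$ and $\alpha\varepsilon\ge e^{-d/2}$. Put $\ell=\log(d/(\alpha\varepsilon))$.*

*Then a sample within total variation $\varepsilon$ of $\pi$ can be produced with $C_{p,L}\,\ell^4/\alpha$ evaluations of $\nabla f$ at points of $\mathbb R^d$, made in $C_{p,L}\,\ell^3/\alpha$ parallel rounds.*

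We first describe the clones. Put $f_p=f$. For $k=p,\dots,2$, let $T_k$ be the homogeneous part of degree $k$ of $f_k$, and set

$$f_{k-1}(z)=f_k(z)-T_k(z-y_k).$$

Then $f_k$ has degree at most $k$ in $z$. Both $f_k$ and $T_k$ depend on $y_{k+1},\dots,y_p$. Each $y_k$ will lie in the ball $\mathcal B=\{|y|\le3\sqrt d\}$.

Fix a smooth function $\chi_0$ equal to $1$ on $[0,4]$ and to $0$ on $[5,\infty)$, and put $\chi(v)=\chi_0(|v|/\sqrt d)$. The $k$th clone has density

$$\gamma_k(v)=Z_k^{-1}\exp\Big\{-\frac c2|v|^2+\chi(v)T_k(v)\Big\}.$$

By induction, $f_k$ and $T_k$ are linear combinations of terms $A_j[w_1,\dots,w_j]$ with each $w_i\in\{z,y_2,\dots,y_p\}$. The number of terms and their coefficients depend only on $p$. When all arguments have norm at most $5\sqrt d$, (9) therefore bounds the values by $bd$, the gradients by $b\sqrt d$ and the Hessians by $b$, where $b=C_pL$. These derivatives are taken in all variables jointly. After enlarging $C_p$, the same bounds hold for $\chi T_k$ and all $v\in\mathbb R^d$.

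We take $c=C_p'(1+L)$ with $C_p'$ sufficiently large. Then $\gamma_k$ is $c/2$-strongly log-concave with mode $0$. So $\mathbb E|V|^2\le2d/c$ for $V\sim\gamma_k$, and Gaussian concentration gives

$$\gamma_k\big(|v|>2\sqrt d\big)\le e^{-d}. \tag{10}$$

The next lemma simulates a clone. It combines the contraction of Hamiltonian Monte Carlo [17] with polynomial approximation of its trajectories, in the spirit of [18].

**Lemma 2.** *Let $y_{k+1},\dots,y_p\in\mathcal B$ and $m\ge8$. One can sample $\gamma_k$ with total variation error at most $me^{-2d}+C\sqrt d\,2^{-m/2}$, using $O_p(m^3)$ evaluations of $\nabla f$ in $O(m^2)$ rounds.*

*Proof.* The vector $\nabla T_k(v)$ is the coefficient of $t^{k-1}$ in $\nabla f_k(tv)$, and can be found by interpolation. Also $\nabla f_{k-1}(z)=\nabla f_k(z)-\nabla T_k(z-y_k)$. By induction, each of these gradients costs $O_p(1)$ simultaneous evaluations of $\nabla f$.

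In the variable $u=\sqrt c\,v$, the potential is $U(u)=|u|^2/2+E(u)$. For $|u|\le8\sqrt d$, the function $E$ agrees with the polynomial $E_0=-c^{-k/2}T_k$. Put $\theta=1/80$. By the choice of $c$, we have $\|\nabla^2E\|\le\theta$ on $\mathbb R^d$, and $\|\nabla^2E_0\|\le\theta$ on the *complex* ball of radius $170\sqrt d$. Both gradients vanish at $0$.

The Hamiltonian trajectory from position $u_0$ and velocity $\xi$ solves

$$u(t)=u_0\cos t+\xi\sin t-\int_0^t\sin(t-s)\,\nabla E(u(s))\,ds. \tag{11}$$

Put $\Psi(u_0,\xi)=u(\pi/2)$. With $\xi\sim\mathcal N(0,I)$, this update preserves the law proportional to $e^{-U}$. Subtracting two copies of (11) shows that $\Psi$ is Lipschitz in $u_0$ with constant $\theta/(1-\theta)\le\frac12$.

Suppose that $|u_0|\le4\sqrt d$ and $|\xi|\le3\sqrt d$. Then (11) gives $|u(t)|\le8\sqrt d$ on $[0,\pi/2]$ and $|\Psi|\le3.1\sqrt d$. In particular, $E$ may be replaced by $E_0$.

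On the complex disc $|t|\le\pi$, sine and cosine are bounded by $12$. Since $12\pi\theta<\frac12$, the right side of (11), with $E_0$ in place of $E$, is a contraction of the set of holomorphic curves bounded by $170\sqrt d$. Hence $u(t)=\sum_ja_jt^j$ with $|a_j|\le170\sqrt d\,\pi^{-j}$. Truncation at order $m$ computes $\Psi$ to within $170\sqrt d\,2^{-m}$, and the result again has norm at most $4\sqrt d$.

The coefficients satisfy $a_0=u_0$, $a_1=\xi$ and

$$(j+1)(j+2)\,a_{j+2}=-a_j-[t^j]\,\nabla E_0\Big(\sum_{i\le j}a_it^i\Big),$$

where $[t^j]$ extracts the coefficient of $t^j$. The last term is obtained by interpolation at $pj+1$ real points. So one update costs $O_p(m^2)$ evaluations in $m$ rounds.

Run $m$ truncated updates from $0$. Couple them with exact updates that use the same velocities and start in equilibrium. Except with probability $me^{-2d}$, all velocities have norm at most $3\sqrt d$. On that event, the final distance contributes at most $C\sqrt d\,2^{-m}$ in expectation.

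Now add $\mathcal N(0,2^{-m}I)$ noise to both outputs. Their laws are then within $me^{-2d}+C\sqrt d\,2^{-m/2}$ in total variation. Finally, shifting the equilibrium law by a vector $z$ changes it in total variation by at most

$$\tfrac12\mathbb E|\langle\nabla U,z\rangle|\le\tfrac12\big(z^{\mathsf T}\mathbb E[\nabla^2U]z\big)^{1/2}\le|z|.$$

So the added noise changes it by at most $\sqrt d\,2^{-m/2}$. □

*Proof of Theorem 2.* Write $y=(y_2,\dots,y_p)$ and consider

$$\mu(dx,dy)\propto\pi(dx)\prod_{k=2}^p\mathbf 1_{\mathcal B}(y_k)\,\gamma_k(x-y_k)\,dy_k.$$

Since $|x|\le\sqrt d$, (10) shows that the $y$-integral of the product lies in $[1-pe^{-d},1]$. For large $d$, the $x$-marginal $\widetilde\pi$ is thus within $pe^{-d}$ of $\pi$ in total variation, and $\frac12\le d\widetilde\pi/d\pi\le2$.

*The law of $x$ given $y$.* On the support of $\mu$ we have $\chi(x-y_k)=1$. The energies telescope:

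$$f(x)-\sum_kT_k(x-y_k)=f_1(x).$$

The function $f_1$ is affine in $x$, and $Z_k$ does not depend on $x$. Therefore

$$\mu(dx\mid y)=\bigotimes_i\nu_i^{h_i(y),\,(p-1)c}(dx_i),\qquad h(y)=c\sum_ky_k-\nabla f_1.$$

For the same reason, $P_x=\mu(dy\mid x)$ has the exponential form of Lemma 1.

*The law of $y$ given $x$.* On the convex set $\mathcal B^{p-1}$, the potential of $P_x$ is

$$\sum_k\Big\{\frac c2|x-y_k|^2-T_k(x-y_k)+\log Z_k\Big\}.$$

The Hessian of $\log Z_k$ in $y$ is $\mathbb E_{\gamma_k}[\nabla_y^2(\chi T_k)]$ plus a covariance matrix, so it is at least $-bI$. The terms $T_k(x-y_k)$ have Hessians of norm $O_p(b)$. By the choice of $c$, the measure $P_x$ is $c/2$-strongly log-concave. The map $h$ is $2c\sqrt p$-Lipschitz. Talagrand's inequality now gives (6) with $\sigma^2=8pc$.

*Convergence.* The formula

$$\mathrm{Ent}(G)=\inf_{t>0}\mathbb E\big[G\log(G/t)-G+t\big]$$

has a nonnegative integrand. Together with (7), it yields

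$$\mathrm{Ent}_{\widetilde\pi}(G)\le2\,\mathrm{Ent}_\pi(G)\le\frac4\alpha\,\mathbb E_{\widetilde\pi}[G\,\Gamma].$$

By Lemma 1, inequality (8) holds for $\widetilde\pi$ with $K=32\sigma^2e^{8\sigma^2}/\alpha$. Thus the two-block Gibbs sampler for $\mu$ multiplies the relative entropy of $x$ by at most $K/(1+K)$ per iteration. Started from $\nu$, it has initial relative entropy at most $2pLd+1$. After $t=O_{p,L}(\ell/\alpha)$ iterations it is within $\varepsilon/2$ of $\widetilde\pi$.

*Implementation.* For $k=p,\dots,2$, draw $v_k$ by Lemma 2 and put $y_k=x-v_k$. If some $y_k$ falls outside $\mathcal B$, keep $x$. Otherwise redraw all sites from $\mu(dx\mid y)$.

Each iteration differs from the ideal one in total variation by at most

$$p\big(e^{-d}+me^{-2d}+C\sqrt d\,2^{-m/2}\big).$$

Take $m$ to be a sufficiently large multiple of $\ell$, depending on $p$ and $L$. Since $\alpha\varepsilon\ge e^{-d/2}$ and $d\ge d_0$, the accumulated error, including the distance from $\widetilde\pi$ to $\pi$, is at most $\varepsilon/2$. The cost is $O_p(tm^3)$ evaluations in $O_p(tm^2)$ rounds. □

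## 5 Comparison with samplers without memory

The laws of our clones depend on $J$. We now show that target-dependent memory cannot be dispensed with.

A *$k$-query update* receives $x\in\mathbb R^d$, makes $k$ adaptive queries $z\mapsto Jz$, and returns $x'$. It may perform arbitrary computations. It may also use a random seed, independent of $x$, whose law does not depend on $J$. Examples include Metropolis-adjusted Langevin and Hamiltonian updates, and the chain of [1] when $M$ is a multiple of the identity.

Write $\pi_J=\mathcal N(0,J^{-1})$. The reflection $x\mapsto-x$ preserves $\pi_J$ at no cost, so we measure displacement up to sign.

**Theorem 3.** *Let $d\ge2$ and $k\ge0$, and put*

$$s=(k+1)^2\Big(\frac{\log d}{d}\Big)^{1/(4k+2)}.$$

*Suppose that, for every $J$ with spectrum in $[1,2]$, a $k$-query update maps $\pi_J$ to a law within total variation $\delta$ of $\pi_J$. Then for some such $J$, with $x\sim\pi_J$,*

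$$\mathbb P\Big(\min_\pm|x'\pm x|^2\le Csd\Big)\ge1-\delta-\frac2d.$$

The hypothesis holds for any Markov kernel of this type whose stationary law is within $\delta/2$ of $\pi_J$. The proof starts with a reduction to Krylov spaces. Such a reduction was used in [19] to bound the cost of producing a first sample. Here the algorithm is handed an exact sample.

*Proof.* With probability at least $1-\delta-2/d$, both $|x|^2$ and $|x'|^2$ are at most $9d$. We may therefore assume that $s$ is smaller than a numerical constant.

Put $r=2k+1$. Let $J_0$ have eigenvalues $\lambda_j=1+j/r$ for $0\le j\le r$, with multiplicities $N_j\ge\lfloor d/(r+1)\rfloor$. Draw $x\sim\pi_{J_0}$ and an independent Haar orthogonal matrix $O$. Run the update with matrix $O^{\mathsf T}J_0O$ and input $O^{\mathsf T}x$, and let $x'$ be $O$ times its output. It suffices to prove the probability bound on average over $O$.

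*Reduction to polynomials.* Reveal $O$ only as it is needed, starting with $O^{\mathsf T}x$. At each stage, $O$ is known on a subspace with image $\mathcal U$. Given the past, it is a uniform isometry between the orthogonal complements.

When the algorithm submits a vector $z$, the component of $Oz$ in $\mathcal U^\perp$ has a uniform direction. We generate that direction by projecting a fresh standard Gaussian vector $g$. Thus $Oz\in\mathcal U+\mathbb Rg$. Answering the query adds $Oz$ and $J_0Oz$ to $\mathcal U$. Treating the output as one last submission, we obtain by induction

$$x'=\varphi(J_0)x+\sum_{a=1}^{k+1}\psi_a(J_0)g_a. \tag{12}$$

Here the $g_a$ are independent standard Gaussian vectors, independent of $x$. The polynomials $\varphi$ and $\psi_a$ have degree at most $k$, and their coefficients may depend on everything. Set

$$S=\sum_a\psi_a^2,\qquad F(\lambda)=\varphi(\lambda)^2+\lambda S(\lambda).$$

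*Consequences of approximate invariance.* Let a superscript $j$ denote projection on the $j$th eigenspace. The $N_j\times(k+2)$ matrix with columns $\sqrt{\lambda_j}\,x^j,g_1^j,\dots,g_{k+1}^j$ is standard Gaussian. Its singular values lie within $\sqrt{k+2}+t$ of $\sqrt{N_j}$, except with probability $2e^{-t^2/2}$ [20].

Put $\zeta=Cr\sqrt{(\log d)/d}$, which is small because $s$ is. With probability at least $1-1/d$, for every $j$, all squared singular values lie in $N_j[1-\zeta,1+\zeta]$. By the hypothesis on the law of $x'$, with probability at least $1-\delta-1/d$ the numbers $\lambda_j|x'^j|^2$ lie in the same intervals.

Work on the intersection of these events. The singular value bounds apply to all coefficient vectors at once, so (12) gives

$$|F(\lambda_j)-1|\le3\zeta\qquad(0\le j\le r).$$

Since $\deg F\le r$, Lagrange interpolation shows that for $\Lambda\ge2$ and $0\le\lambda\le\Lambda$,

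$$|F(\lambda)-1|\le3\zeta\Lambda^r\sum_{j=0}^r\frac{r^r}{j!\,(r-j)!}\le3\zeta(2e\Lambda)^r. \tag{13}$$

*Extrapolation.* Choose $\Lambda=(3\zeta)^{-1/r}/(2e)$ and put $u=r^2/\Lambda$. Then $u\le Cs$, so we may assume $u\le\frac12$. In particular $\Lambda\ge2$.

By (13), $F\le2$ on $[0,\Lambda]$. Both terms of $F$ are nonnegative there, so

$$|\varphi|\le\sqrt2,\qquad0\le\lambda S(\lambda)\le2.$$

Markov's polynomial inequality bounds the derivative of a polynomial of degree at most $r$ on $[0,\Lambda]$ by $2r^2/\Lambda$ times its supremum norm. It gives $|\varphi'|\le3u$. Since $\lambda S(\lambda)$ vanishes at $0$, it also gives $S\le4u$.

It follows that $|\varphi(1)^2-1|\le3\zeta+4u\le5u$. Hence there is a sign $\epsilon$ with $|\varphi-\epsilon|\le8u$ on $[1,2]$. The singular value bounds and (12) now give

$$|x'-\epsilon x|^2\le(1+\zeta)\sum_jN_j\,(64u^2+4u)\le Csd.\qquad\square$$

Consider a chain that uses $k$ products per iteration and exactly preserves $\pi_J\otimes\omega$, where the auxiliary law $\omega$ does not depend on $J$. Persistent momentum is one example. In stationarity, Theorem 3 applies with $\delta=0$, the auxiliary variable being part of the seed.

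By Cauchy-Schwarz, the exceptional event contributes $O(\sqrt d)=O(sd)$ to the expected squared displacement. The triangle inequality then gives a matrix $J$ and a coordinate $i$ for which

$$\mathbb E\big(|X_i^{(t)}|-|X_i^{(0)}|\big)^2\le Cst^2\qquad\text{for all }t.$$

But $\operatorname{Var}|X_i|\ge1/6$. For fixed $k$, such a chain therefore needs polynomially many iterations in $d$ to decorrelate. On the same targets, Theorem 1 applies with $K=6$, and our chain decorrelates in a bounded number of iterations.

The dependence on $k$ and $d$ in Theorem 3 is sharp up to the logarithm.

**Proposition 1.** *For $0<\delta<1$, there is a $k$-query update satisfying the hypothesis of Theorem 3, of the form $x'=\varphi(J)x+\psi(J)Z$ with $Z\sim\mathcal N(0,I)$, such that*

$$\psi(J)^2\succeq c_0\min\Big\{1,\ (k+1)^2(\delta/\sqrt d)^{1/(2k+1)}\Big\}I.$$

*Proof.* Put $r=2k+1$. Let $B$ be the Butterworth polynomial of degree $r$: it is monic, and its roots $z_j$ are the $2r$th roots of unity in the left half-plane. Then

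$$|B(i\omega)|^2=1+\omega^{2r},\qquad\sum_j(-\operatorname{Re}z_j)=\frac1{\sin(\pi/2r)}\in[2r/\pi,\,r].$$

Take $\tau=\min\{\frac12(\delta/\sqrt d)^{1/r},\,1/(32r^2)\}$ and define

$$\varphi(\lambda)=\operatorname{Re}B(i\sqrt{\tau\lambda}),\qquad\psi(\lambda)=\lambda^{-1/2}\operatorname{Im}B(i\sqrt{\tau\lambda}).$$

Both are polynomials of degree at most $k$, so Horner's rule computes $x'$ with $k$ products. The covariance of $x'$ is $J^{-1}(I+(\tau J)^r)$. By Pinsker's inequality, the total variation error is at most $\sqrt d\,(2\tau)^r\le\delta$.

The argument of $B(i\omega)$ vanishes at $0$ and has derivative $\sum_j(-\operatorname{Re}z_j)/|i\omega-z_j|^2$. For $0\le\omega\le\frac12$, this derivative lies in $[r/4,4r]$. When $\omega=\sqrt{\tau\lambda}$ and $\lambda\in[1,2]$, we have $\omega\le1/(4r)$, so the argument lies in $[r\omega/4,1]$. Hence $\psi(\lambda)^2\ge r^2\tau/64$. □

For fixed $\delta$, a move of constant size per coordinate therefore costs $\Theta(\log d/\log\log d)$ products without memory, against three with clones.

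The same argument bounds the total cost of sampling. The Gaussian step of the next proof recovers a bound of [19].

**Theorem 4.** *Suppose an algorithm accesses $J$ only through matrix-vector products. Suppose also that, for every symmetric $J$ with $\|J\|\le1/3$, it returns a sample within total variation $1/4$ of the Ising measure proportional to $e^{-x^{\mathsf T}Jx/2}$ on $\{-1,1\}^n$. Then it makes $\Omega(\log n)$ products in the worst case.*

*Proof.* First consider sampling $\pi_H$ to within $1/2$, without an input, for all $d\times d$ matrices $H$ with spectrum in $[1,2]$. Suppose this takes $k\le\log d$ queries. Then (12) holds with $\varphi=0$, so $F(0)=0$. Inequality (13) with $\Lambda=2$ gives $1\le3\zeta(4e)^{2k+1}$ on an event of positive probability. Hence $k=\Omega(\log d)$.

Now put

$$d=\lfloor n^{1/4}\rfloor,\qquad N=d^3,\qquad A=\tfrac23H-I,\qquad J=A\otimes\mathbf 1\mathbf 1^{\mathsf T}/N,$$

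where $\mathbf 1\in\mathbb R^N$. Leave any remaining spins uncoupled. Then $\|J\|\le1/3$, and a product with $J$ costs one product with $H$.

Let $z\in\mathbb R^d$ be the vector of block sums divided by $\sqrt N$. Its law is a product of rescaled symmetric binomial laws, reweighted by $e^{-z^{\mathsf T}Az/2}$. Under the unweighted law, $\mathbb Ee^{|z|^2/4}\le2^{d/2}$. By Jensen's inequality, the normalizing constant is at least $e^{-d/6}$. Thus

$$\mathbb P(|z|>4\sqrt d)\le e^{d/6}\,2^{d/2}\,e^{-4d/3}\to0.$$

Spread each lattice point uniformly over its cell of side $2/\sqrt N$. On the cells with $|z|\le4\sqrt d$, Stirling's formula shows that the resulting density is proportional to

$$\exp\big\{-\tfrac12z^{\mathsf T}(I+A)z+O(d^2/N+d/\sqrt N)\big\}.$$

The error term tends to zero. So this law is within $o(1)$ of $\mathcal N(0,\frac32H^{-1})$ in total variation, uniformly in $H$. After rescaling, the Ising sampler is a sampler for $\pi_H$ with error below $1/2$. It therefore makes $\Omega(\log d)=\Omega(\log n)$ products. □

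## 6 Application to spin glasses

For an Ising model with $\lambda_{\max}(J)-\lambda_{\min}(J)\le1-\beta_0$, inequality (3) holds with $\alpha=\Omega(\beta_0)$, for any external field [21]. Shifting $J$ by a multiple of the identity does not change the model, so we may take $L\le1$. For fixed $\beta_0>0$, Theorem 1 then gives error $\varepsilon$ with $O(\log(n/\varepsilon))$ products and no preprocessing. Together with Theorem 4, this shows that the matrix-vector complexity of Ising sampling with $\|J\|\le1/3$, at error $1/4$, is $\Theta(\log n)$.

For the Sherrington-Kirkpatrick model at fixed inverse temperature $\beta<1/2$, Wang [22] proves (3) with a dimension-free constant, with probability $1-o(1)$ over the couplings. The operator norm is also bounded with high probability. Our chain is then exactly invariant and reaches error $\varepsilon$ in $O(n^2\log(n/\varepsilon))$ operations, with parallel depth $O(\log n\,\log(n/\varepsilon))$.

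Finally, consider a mixed $p$-spin model with finitely many nonzero coefficients $\beta_j$. By [23, Theorem 6], if $\sum_j\sqrt{j^3\log j}\,\beta_j$ is below an absolute constant, then (3) holds with a dimension-free constant, with probability $1-e^{-\Omega(n)}$. The standard net argument for Gaussian tensors gives (9) with the same probability. For large $n$ and $\varepsilon\ge e^{-n/4}$, Theorem 2 produces a sample with $O(\log^4(n/\varepsilon))$ gradient evaluations in total. The work is thus within a polylogarithmic factor of the size of the input.

The results have three limitations. The constants in Theorems 1(a) and 2 grow exponentially with $L$. The lower bounds concern matrix-vector access, and do not cover algorithms that read individual entries of $J$. We also do not know whether an exact chain with a bounded number of gradient evaluations per iteration and a dimension-free rate exists for $p\ge3$.
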